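\documentclass[12pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,titlesec}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\LI}{\mathrm{LI}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\sz}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
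\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\title{\large\textbf{THE STRUCTURAL EQUATION PROCESS REPRESENTATION}\\
\normalsize\textbf{WITHOUT LINEARITY OR INTERNAL STABILITY}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reiter, Gerhardus, Wahl and Runge showed that a stable Gaussian structural vector autoregressive (SVAR) process is a structural causal model of entire processes on its process graph, provided that all auto-dependencies are weak and a power series of filters is summable. We prove such a representation for every stable recursive Gaussian SVAR process. It extends to nonlinear, non-Gaussian and time-varying models of finite order that satisfy a local minorisation condition and do not escape to infinity in the past. Each process is an explicit non-anticipating function of its parents and its own i.i.d.\ noise, even if it is explosive in isolation. The same functions remain valid under interventions, and latent processes may have observed parents. For stable Gaussian SVAR processes the functions have exponentially decaying memory. We also find necessary and sufficient conditions for the original linear representation, and show that explosive components cannot be represented without changing the noise.
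\end{abstract}

\section{Introduction}
A causal time series model has two graphs. The infinite \emph{time series graph} has a node for each process at each time. The finite \emph{process graph} has one vertex per process, and it is cyclic whenever there is feedback. To treat the process graph as the graph of a structural causal model (SCM), one must write each whole process as a function of its parent processes and an independent noise process. On the time axis $\Z$ there is no initial value from which to iterate the dynamics, so such functions need not exist.

Reiter, Gerhardus, Wahl and Runge \cite[Theorem 1]{partI} constructed them for stable Gaussian SVAR processes and called the result the \emph{structural equation process (SEP)} representation. They assume that latent processes have no observed parents and that
\begin{equation}\label{eq:old}
\sum_{k=1}^p|\phi_{V,V}(k)|<1\ \text{ for all }V,\qquad \sum_{k\ge0}\Lambda^k\ \text{ exists and is absolutely summable}.
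\end{equation}
Here $\phi_{V,V}(k)$ are the auto-dependency coefficients and $\Lambda$ is the matrix of direct effect filters. The sequel \cite{partII} works under $\ell^1$-bounds of the same kind. Recently, Reiter \cite{periodic} extended the linear representation to periodic coefficients, again with a summable power series of filters.

\paragraph{The role of feedback} The first condition in (\ref{eq:old}) makes each process stable when it is cut off from the others. Regulated systems often violate this, since an unstable quantity can be kept bounded by a second process that reacts to it. The \textbf{main goal} of this paper is to show that the process graph still carries an SCM in this situation. The contributions are the following.
\begin{enumerate}
\item Theorem \ref{thm:main} gives an SEP representation without linearity, Gaussianity, time invariance or either condition in (\ref{eq:old}). It assumes no contraction or drift condition for any subsystem. It provides a solution map for every set of processes, and these maps are unchanged by interventions elsewhere.
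\item Corollary \ref{cor:latent} passes to the latent projection for an arbitrary set of latent processes. Corollary \ref{cor:trek} is the nonlinear counterpart of the covariance formula of \cite{partI}.
\item Proposition \ref{prop:sharp} shows that the three main hypotheses of Theorem \ref{thm:main} cannot be dropped.
\item Theorem \ref{thm:linear} replaces (\ref{eq:old}) by a necessary and sufficient condition for the linear representation. It also determines exactly when the SVAR innovations can serve as the noise of any non-anticipating representation.
\end{enumerate}

Solvability with respect to subsets and its use for marginalisation come from Bongers et al.\ \cite{bongers}. Boeken and Mooij \cite{boeken} develop these notions for stochastic differential equations on a bounded interval, where initial values are available. Our uniqueness statement is modelled on theirs. Writing a \emph{whole} Markov chain as a function of i.i.d.\ noise is a classical problem \cite{rosenblatt,hanson}, and Doukhan and Truquet \cite{doukhan} show that the natural innovations can be unsuitable for it. For \emph{one component} whose inputs react to it, the closest result known to us is that of Debaly and Truquet \cite{debaly}. They obtain convergence of backward iterations from contraction, or from coalescence on a finite state space. For an explosive component these iterations diverge.

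Our noise is a layered form of the splitting of Athreya and Ney \cite{athreya} and Nummelin \cite{nummelin}, used to merge trajectories as in coupling from the past \cite{propp,murdoch}. The idea of singling out one trajectory of a coalescing flow by recurrence is due to Baccelli, Haji-Mirsadeghi and Murphy \cite{baccelli}, who treat countable Markov chains without inputs. The new ingredients here are a finite selection rule and a proof that it succeeds under arbitrary feedback.

Section \ref{sec:ill} presents the results on a toy model, and Section \ref{sec:pre} fixes the setting. Section \ref{sec:sep} contains the general representation and Section \ref{sec:lin} the linear theory. Section \ref{sec:out} concludes. The two theorems are proved in the appendices.

\section{Illustration of main results}\label{sec:ill}
Let $\eta_1,\eta_2$ be independent Gaussian white noises and consider
\begin{equation}\label{eq:toy}
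\X_j(t)=\alpha\big(\X_1(t-1)-\X_2(t-1)\big)+\eta_j(t),\qquad j=1,2.
\end{equation}
The coefficient matrix is nilpotent, so this process is stable for every real $\alpha$. Its process graph is $1\rightleftarrows2$. The auto-dependency polynomials are $a_1(z)=1-\alpha z$ and $a_2(z)=1+\alpha z$. The product of the two direct transfer functions is $-\alpha^2z^2/(1-\alpha^2z^2)$. Condition (\ref{eq:old}) fails for $|\alpha|\ge1$. Table \ref{tab} shows what remains true.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{5.6cm}p{5.2cm}l}
\toprule
Representation & Exact condition & Model (\ref{eq:toy})\\
\midrule
Summable filters, with $\sum_k\Lambda^k$ convergent in $\ell^1$ & all $a_V\ne0$ on $|z|\le1$, and spectral radius $\rho(\HH(z))<1$ on $|z|=1$ & $|\alpha|<1/\sqrt2$\\
Summable filters & all $a_V\ne0$ on $|z|\le1$ & $|\alpha|<1$\\
Non-anticipating functions with the innovations as noise & all $a_V\ne0$ on $|z|<1$ & $|\alpha|\le1$\\
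Theorem \ref{thm:main} & none & all $\alpha$\\
\bottomrule
\end{tabular}
\caption{Representations of a fully observed, stable, recursive Gaussian SVAR process. The notation is explained in Section \ref{sec:svar}.}\label{tab}
\end{table}

Take $\alpha=2$. No measurable function of the past and present of $\X_2$ and $\eta_1$ equals $\X_1(t)$. We therefore realise the same transition law with a different noise, which occasionally sends all states in a bounded set to one common value. Given $\X_2$ and this noise, we run the equation for $\X_1$ from many starting times. Some runs escape to infinity, because $\X_2$ regulates the true trajectory and does not react to them. A run that keeps returning to a bounded set has many chances to merge with the true trajectory. Selecting the run that most often takes the common value therefore recovers $\X_1(t)$ exactly, with high probability.

\section{Preliminaries}\label{sec:pre}
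\subsection{Graphical notions}
Let $\bV$ be a finite set and $p\ge1$. Intervals of times are integer intervals. We fix a shift-invariant time series graph $\mathcal G$ on the nodes $v=(V,t)\in\bV\times\Z$, with lags in $[0,p]$, and write $\pa(v)$ for the parents of $v$. Except in Theorem \ref{thm:linear}, the graph is \emph{recursive}, meaning that its contemporaneous links form no cycle. We order the nodes first by time and then by a fixed topological order of these links. The words ``earlier'' and ``before'' refer to this order.

The process graph $G$ has a link $U\to V$, for $U\neq V$, if $\mathcal G$ has a link from some $(U,s)$ to some $(V,t)$. For $\bS\subset\bV$, the set $\Pa(\bS)$ consists of the parents of $\bS$ in $G$ that lie outside $\bS$. The set $\An(V)$ consists of $V$ and its ancestors.

Let $\bV=\bO\cup\bL$ be any partition into observed and latent processes. For $V\in\bV$, let $\bS_V$ consist of $V$ and all latent vertices that reach $V$ by a directed path whose intermediate vertices are latent. Then $\Pa(\bS_V)\subset\bO$. The \emph{latent projection} $G'$ is the mixed graph on $\bO$ in which $V$ has the parents $\Pa'(V)=\Pa(\bS_V)$, and distinct $V,W$ are joined by $V\leftrightarrow W$ if $\bS_V\cap\bS_W\ne\emptyset$.

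\subsection{Time series models}
Process $V$ takes values in a standard Borel space equipped with a Borel \emph{size} function $\sz{\cdot}$ with values in $[1,\infty)$. We use $\sz x=\max(1,|x|)$ on $\mathbb R$ and $\sz x=1$ on finite sets. The size of a tuple is the largest size of its entries, and the empty tuple has size $1$.

A \emph{model} assigns to each node $v$ a Markov kernel $Q_v(\cdot\mid x_{\pa(v)})$. A process $\X$ \emph{follows the model on} $\bK\subset\bV$ if, for all $v\in\bK\times\Z$, the conditional law of $\X_v$ given all earlier states is $Q_v(\cdot\mid\X_{\pa(v)})$. The observational case is $\bK=\bV$. Nothing is required outside $\bK$. The definition thus includes interventions that replace the other processes by fixed trajectories, random trajectories or feedback policies.

\begin{assumption}[Local minorisation]\label{ass}
For each $V$ and each integer $n\ge1$ there are $\epsilon_{V,n}>0$ and a probability measure $\mu_{V,n}$ such that
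\[
Q_{(V,t)}(\cdot\mid x)\ge\epsilon_{V,n}\,\mu_{V,n}\qquad\text{for all $t$ and all $x$ with }\sz x\le n.
\]
\end{assumption}

For example, let $\X_v=m_v(\X_{\pa(v)})+\sigma_v(\X_{\pa(v)})\eta_v$. Suppose that $m_v$, $\sigma_v$ and $1/\sigma_v$ are bounded on bounded sets, uniformly in time, and that each $\eta_V$ is i.i.d.\ with a positive continuous density. Then Assumption \ref{ass} holds with $\mu_{V,n}$ uniform on the unit interval. It also holds for finite-state models with transition probabilities bounded below. It places no restriction on the strength of any link.

\begin{definition}[Tempered process]
For a trajectory $x$, let $\beta_{t,T}(x,n)$ be the number of $\tau\in[t-T,t]$ with $\sz{x(\tau)}>n$. The trajectory is \emph{tempered} if
\[
\lim_{n\to\infty}\limsup_{T\to\infty}\beta_{0,T}(x,n)/T=0.
\]
A process $\X$ is tempered if almost all its trajectories are. It is \emph{exponentially tempered} if for each $\delta>0$ there are $n,C,c>0$ with $\Pp(\beta_{t,T}(\X,n)>\delta T)\le Ce^{-cT}$ for all $t,T$.
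\end{definition}

By the ergodic theorem, every stationary or periodically stationary process is tempered. No moments are needed. By Hoeffding's inequality, i.i.d.\ sequences are exponentially tempered.

\subsection{Structural vector autoregressive processes}\label{sec:svar}
A Gaussian SVAR process solves
\[
A(\B)\X=\eta,\qquad A(z)=I-\sum_{k=0}^p\Phi(k)^\top z^k.
\]
Here $\B$ is the backshift, $\Phi(k)=(\phi_{U,V}(k))$, the diagonal of $\Phi(0)$ is zero, and $\eta$ is Gaussian white noise with positive definite diagonal covariance $\mathbf w$. The process is \emph{stable} if $\det A(z)\ne0$ for $|z|\le1$ and $\X=\Psi(\B)\eta$, where $\Psi(z)=A(z)^{-1}=\sum_{k\ge0}\Psi_kz^k$.

Put $a_\bS=\det A_{\bS\bS}$, so that $a_V(z)=1-\sum_k\phi_{V,V}(k)z^k$. For $U\ne V$, the \emph{direct effect filter} of \cite{partI} is the sequence of Taylor coefficients of $-A_{VU}/a_V$. These filters form the entries $(U,V)$ of a matrix $\Lambda$ with zero diagonal for $U,V\in\bO$, and of a matrix $\Gamma$ for $U\in\bL$, $V\in\bO$. We write $\HH(z)=\sum_s\Lambda(s)z^s$ and denote the unit filter by $\iota$. Convolution is denoted by $\ast$, and $(\Lambda\,\hat\ast\,\Gamma)(s)=\sum_t\Lambda(t+s)\Gamma(t)$.

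\section{The structural equation process representation}\label{sec:sep}
Throughout this section we fix a model that satisfies Assumption \ref{ass}.

\subsection{Reformulating a time series model as a structural equation process}
The noise at $v=(V,t)$ is a triple $\xi_v=(N_v,Y_v,\theta_v)$. For $n\ge1$ let $\Pp(N_v=n)=2^{-n-1}\epsilon_{V,n}$, and put the remaining mass at $0$. Given $N_v=n$, let $Y_v$ have law $\mu_{V,\max(n,1)}$. The variable $\theta_v$ is uniform on the unit interval and independent of $(N_v,Y_v)$. The law of $\xi_v$ depends only on $V$.

By Assumption \ref{ass}, the measure
\[
\gamma_x=\sum_{n\ge\sz x}2^{-n-1}\epsilon_{V,n}\,\mu_{V,n}
\]
is at most $\frac12Q_v(\cdot\mid x)$. Hence $Q_v(\cdot\mid x)-\gamma_x$ can be normalised to a Markov kernel. Like any kernel into a standard Borel space, it is the law of $g_v(x,\theta_v)$ for a Borel function $g_v$ \cite{kallenberg}. If the kernels do not depend on time, we choose $g_v$ likewise. Define
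\[
f_v(x,\xi_v)=\begin{cases}Y_v&\text{if }N_v\ge\sz x,\\ g_v(x,\theta_v)&\text{otherwise.}\end{cases}
\]
The first case contributes the measure $\gamma_x$, so $f_v(x,\xi_v)$ has law $Q_v(\cdot\mid x)$. For $\bS\subset\bV$, consider the recursion
\begin{equation}\label{eq:rec}
x_v=f_v(x_{\pa(v)},\xi_v),\qquad v\in\bS\times\Z,
\end{equation}
in which the trajectory $u=x_{\Pa(\bS)}$ is an input. A trajectory \emph{renews} at time $\tau$ if $x_v=Y_v$ for all $v\in\bS\times[\tau-p+1,\tau]$. The \emph{trial trajectory} $x^s$ is the trajectory on $\bS\times[s-p+1,\infty)$ that renews at $s$ and obeys (\ref{eq:rec}) after time $s$.

\begin{definition}[Mechanism]\label{def:mech}
For $t\in\Z$ and $T\ge p$, let $s^*$ be the smallest $s\in[t-T,t-p]$ that maximises the number of renewals of $x^s$ in $[s,t-p]$. Put
\[
F^T_\bS(u,\xi_\bS)(t)=x^{s^*}(t),\qquad F_\bS(u,\xi_\bS)(t)=\lim_{T\to\infty}F^T_\bS(u,\xi_\bS)(t).
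\]
The \emph{mechanism} $F_\bS$ is defined on those $(u,\xi_\bS)$ for which each of these sequences is eventually constant and the limit is a tempered solution of (\ref{eq:rec}).
\end{definition}

The map $F_\bS$ and its domain are Borel, and they involve only the kernels of $\bS$. The map is \emph{non-anticipating}: its value at a node $v$ is computed from the input before $v$ and the noise up to $v$. It commutes with the time shift if the kernels do not depend on time. An equation involving $F_\bS$ includes the assertion that the argument lies in the domain.

We call a family of noise variables \emph{fresh} for a process $\X$ if each $\xi_v$ has the law above and is independent of the $\sigma$-field $\mathcal F_v$ generated by all states and noise variables before $v$. In particular, the $\xi_V$ are then mutually independent i.i.d.\ sequences.

\begin{theorem}[General structural equation process representation]\label{thm:main}
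Let $\X$ be a tempered process that follows the model on $\bK\subset\bV$. On an extension of the probability space there is a fresh noise $\xi_\bK$ such that the following statements hold for every non-empty $\bS\subset\bK$.
\begin{enumerate}
\item[(i)] Almost surely $\X_\bS=F_\bS(\X_{\Pa(\bS)},\xi_\bS)$. In particular,
\begin{equation}\label{eq:sep}
\X_V=F_V(\X_{\Pa(V)},\xi_V)\qquad\text{for all }V\in\bK,
\end{equation}
and $\X=F_\bV(\xi)$ if $\bK=\bV$.
\item[(ii)] Let $\X'$ be a process for which $\xi_\bS$ is fresh, which agrees with $\X$ outside $\bS$, and which solves (\ref{eq:sep}) for $V\in\bS$. Then $\X'=\X$ almost surely.
\item[(iii)] If $\X$ is exponentially tempered, there are $C,c>0$ such that
\[
\Pp\big(\X_\bS(t)\ne F^T_\bS(\X_{\Pa(\bS)},\xi_\bS)(t)\big)\le Ce^{-cT}\qquad\text{for all $t$ and }T\ge p.
\]
\end{enumerate}
All three conclusions hold, with $\bK=\bV$, for every stable recursive Gaussian SVAR process.
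\end{theorem}

The proof is given in Appendix \ref{app:main}. Since $F^T_\bS$ reads only the last $T+p$ time steps, part (iii) plays the role that summability of the filters plays in \cite{partI}.

\begin{remark}[Interventions]
Any solution of (\ref{eq:sep}) with fresh noise obeys (\ref{eq:rec}) and so follows the model on $\bK$. Thus the time series model and the SEP have the same tempered solutions in law, under every intervention outside $\bK$. For example, consider an SVAR model in which $a_V$ has no zero in $|z|\le1$, and let $u$ be a bounded input. Theorem \ref{thm:main} with $\bK=\{V\}$ shows that $F_V(u,\xi_V)$ has the law of $a_V(\B)^{-1}(\eta_V-A_{V,\Pa(V)}(\B)u)$. This is the interventional law given by the filters of \cite{partI}.
\end{remark}

\subsection{Latent processes}
Let $\X$ be tempered and follow the model on $\bV$. For $V\in\bO$, put $\xi^\LI_V=\xi_{\bS_V}$, and let $F'_V$ be the $V$-component of $F_{\bS_V}$.

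\begin{corollary}[Representation on the latent projection]\label{cor:latent}
For every partition $\bV=\bO\cup\bL$,
\begin{equation}\label{eq:proj}
\X_V=F'_V(\X_{\Pa'(V)},\xi^\LI_V)\qquad\text{for all }V\in\bO.
\end{equation}
The noises of two disjoint subsets of $\bO$ are independent if no bidirected edge of $G'$ joins these subsets. The process $\X_\bO$ is a non-anticipating function of $\xi^\LI_\bO$. It is almost surely the only solution of (\ref{eq:proj}) for which the noise is fresh.
\end{corollary}

This is proved at the end of Appendix \ref{app:main}. The latent processes may lie on feedback loops with observed ones.

\subsection{Trek rule for process graphs}
In the same setting, let $g$ be a square-integrable function of $\X$. Define $\Delta_vg$ as the conditional expectation of $g$ given the noise up to $v$, minus that given the noise before $v$.

\begin{corollary}[Nonlinear trek rule]\label{cor:trek}
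If $g$ and $h$ are square-integrable functions of the trajectories $\X_V$ and $\X_W$, respectively, then
\[
\mathrm{Cov}(g,h)=\sum_{U\in\An(V)\cap\An(W)}\ \sum_{s\in\Z}\Ep\big[\Delta_{(U,s)}g\;\Delta_{(U,s)}h\big].
\]
\end{corollary}
\begin{proof}
The set $\An(V)$ has no parents, so $g$ is a function of $\xi_{\An(V)}$ by Theorem \ref{thm:main}. By independence, $\Delta_{(U,s)}g=0$ for $U\notin\An(V)$. Martingale convergence and Kolmogorov's zero-one law give $g-\Ep g=\sum_v\Delta_vg$ in $L^2$. The same applies to $h$, and increments at different nodes are orthogonal.
\end{proof}

In a stable recursive Gaussian SVAR process, $\eta_v$ is a function of the noise up to $v$ and is independent of $\mathcal F_v$. Hence $\Delta_{(U,s)}\X_V(t)=(\Psi_{t-s})_{VU}\,\eta_U(s)$ for $s\le t$. The term indexed by $U$ is then the total contribution of the treks with top $U$.

\subsection{Necessity of the hypotheses}
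Suppose that the kernels do not depend on time and that $\bK=\bV$. Then $\X=F_\bV(\xi)$ forces $\X$ to be stationary. In this case temperedness is therefore necessary and sufficient for Theorem \ref{thm:main}(i). The next result shows that other choices of noise and mechanisms would not remove the hypotheses.

\begin{proposition}\label{prop:sharp}
Drop any one of Assumption \ref{ass}, finite order and temperedness. Then there is a process that follows a model on $\bV$ and satisfies the other two hypotheses, but has no representation (\ref{eq:sep}) with measurable mechanisms and mutually independent noises.
\end{proposition}
\begin{proof}
On the process graph $V\leftarrow U\to W$, such a representation makes $\X_V$ and $\X_W$ conditionally independent given $\X_U$. Let $(Z(t))_{t\in\Z}$ be independent fair bits. In each example below, $Z(0)$ is independent of $\X_U$, yet it is a function of $(\X_U,\X_V)$ and also of $(\X_U,\X_W)$. This contradicts conditional independence.

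\emph{Without minorisation.} Let $\X_U(t)=Z(t)\oplus Z(t-1)$, with addition modulo $2$, and let $\X_V=\X_W=Z$. Then $\X_U(t)$ is a fair bit given the past, and $\X_V(t)=\X_V(t-1)\oplus\X_U(t)$. The same equation holds for $W$.

\emph{Without finite order.} Keep $\X_U$, and obtain $\X_V$ and $\X_W$ from $Z$ by flipping bits independently with probability $1/3$. The path of $\X_U$ up to time $t$ leaves two complementary candidates for $Z$. By the law of large numbers, the past of $\X_V$ identifies the right one. The conditional law of $\X_V(t)$ given all earlier states therefore depends only on $\X_U$ and $\X_V$. It gives each value probability at least $1/3$. The same holds for $W$.

\emph{Without temperedness.} Let $\X_U$ be constant. Take two independent stationary Gaussian autoregressions of order one with coefficient $1/2$, independent of $Z$, and add $2^{-t}Z(0)$ to both. The resulting processes $\X_V,\X_W$ still follow these autoregressions. Both $2^t\X_V(t)$ and $2^t\X_W(t)$ tend to $Z(0)$ as $t\to-\infty$.
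\end{proof}

\section{The linear representation in the frequency domain}\label{sec:lin}
We now determine how far one can go while keeping the innovations $\eta$ as the noise. Contemporaneous cycles are allowed in this section.

\begin{theorem}[Exact range of the linear representation]\label{thm:linear}
Let $\X$ be a stable Gaussian SVAR process. Let $\bS\subset\bV$ be non-empty with $a_\bS(0)\ne0$, which is automatic for singletons and for recursive models. Put $\bR=\bV\setminus\bS$.
\begin{enumerate}
\item[(i)] The following are equivalent.
\begin{enumerate}
\item[(a)] The Taylor coefficients of $A_{\bS\bS}^{-1}A_{\bS\bR}$ are absolutely summable.
\item[(b)] The polynomial $a_\bS$ has no zero in $|z|\le1$.
\item[(c)] The intervention $\mathrm{do}(\X_\bR=0)$ has a solution on $\Z$. That is, there is a process $\mathbb Y$ such that each $(A_{\bS\bS}(\B)\mathbb Y)(t)$ has the law of $\eta_\bS(t)$ and is independent of $(\mathbb Y(s))_{s<t}$.
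\end{enumerate}
\item[(ii)] The state $\X_\bS(t)$ is almost surely a measurable function of $(\X_{\Pa(\bS)}(s),\eta_\bS(s))_{s\le t}$ if and only if $a_\bS$ has no zero in $|z|<1$. In that case it lies in the closed linear span of these variables.
\item[(iii)] Suppose that no latent process has an observed parent. Then $\Lambda$ and $\Gamma$ are absolutely summable if and only if no $a_V$ with $V\in\bO$ has a zero in $|z|\le1$. In that case $\iota-\Lambda$ has a one-sided, absolutely summable inverse $\Lambda^\infty$. With $\X^\I_V=a_V(\B)^{-1}\eta_V$ and $\X^\LI_\bO=\X^\I_\bO+\Gamma^\top\ast\X_\bL$, the processes and their auto-covariance sequences satisfy
\begin{gather}
\X_\bO=\Lambda^\top\ast\X_\bO+\Gamma^\top\ast\X_\bL+\X^\I_\bO=(\Lambda^\infty)^\top\ast\X^\LI_\bO,\label{eq:lin}\\
\C_\bO=(\Lambda^\infty)^\top\ast\C^\LI_\bO\,\hat\ast\,\Lambda^\infty,\qquad \C^\LI_\bO=\C^\I_\bO+\Gamma^\top\ast\C_\bL\,\hat\ast\,\Gamma.\label{eq:cov}
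\end{gather}
Moreover, $\sum_k\Lambda^k$ converges to $\Lambda^\infty$ in $\ell^1$ if and only if $\rho(\HH(z))<1$ for all $|z|=1$. For recursive models it always converges to $\Lambda^\infty$ at each lag.
\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app:lin}, uses standard tools from the theory of linear feedback processes; see \cite{gevers} for that theory. Equations (\ref{eq:lin}) and (\ref{eq:cov}) are the conclusions of \cite[Theorem 1]{partI}. The first condition in (\ref{eq:old}) implies the condition in (iii), and $a_V(z)=(1-0.6z)^2$ shows that it is strictly stronger.

The theorem also explains two features of Theorem \ref{thm:main}. By (ii), an explosive component requires a change of noise. By (i), its mechanism has to be a partial map, because fixing its input at zero leaves a model with no solution on $\Z$.

\section{Summary and outlook}\label{sec:out}
\subsection{Summary}
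The process graph of a tempered, locally minorised, recursive model of finite order carries an SCM of entire processes. This covers all stable recursive Gaussian SVAR processes, with any latent structure. Stability of the individual components is exactly what is needed for the direct effect filters to be summable. It is not needed for the representation itself.

\subsection{Outlook}
Theorem \ref{thm:main} does not cover contemporaneous cycles, and Assumption \ref{ass} can fail for additive noise with bounded support. We leave open whether explosive components can be represented in these cases. The change of noise preserves observational and interventional laws, but it generally changes counterfactuals. It would be interesting to know which counterfactual couplings are compatible with an SEP representation.

\appendix
\section{Proof of Theorem 1: the general representation}\label{app:main}
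We first construct the noise, and then show that the selection rule of Definition \ref{def:mech} finds the true trajectory.

\begin{lemma}\label{lem:noise}
If $\X$ follows the model on $\bK$, then an extension of the probability space carries a fresh noise $\xi_\bK$ such that $\X$ obeys (\ref{eq:rec}) on $\bK$ almost surely.
\end{lemma}
\begin{proof}
For $v\in\bK\times\Z$, let $\tilde\xi$ have the noise law of $v$ and be independent of $\X$. Let $\kappa_v(\cdot\mid x,y)$ be a regular conditional law of $\tilde\xi$ given $\X_{\pa(v)}=x$ and $f_v(\X_{\pa(v)},\tilde\xi)=y$. Draw $\xi_v$ from $\kappa_v(\cdot\mid\X_{\pa(v)},\X_v)$, using an independent auxiliary uniform variable for each $v$.

Condition on all states and auxiliary variables before $v$. They generate a $\sigma$-field containing $\mathcal F_v$. The conditional law of $(\X_v,\xi_v)$ is $Q_v(dy\mid x)\kappa_v(d\xi\mid x,y)$ at $x=\X_{\pa(v)}$. For almost every such $x$, this is the law of $(f_v(x,\tilde\xi),\tilde\xi)$. Hence (\ref{eq:rec}) holds at $v$, and the conditional law of $\xi_v$ is the prescribed noise law.
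\end{proof}

\begin{proposition}\label{prop:key}
Let $\X$ be a tempered process indexed by $\bS\cup\Pa(\bS)$ that obeys (\ref{eq:rec}) on $\bS$ with fresh noise. Then $\X_\bS=F_\bS(\X_{\Pa(\bS)},\xi_\bS)$ almost surely. If $\X$ is exponentially tempered, the bound in Theorem \ref{thm:main}(iii) holds.
\end{proposition}
\begin{proof}
Fix $t$ and $T\ge4p$. Put $\mathcal I=[t-T,t-p]$ and $r=p|\bS|$. All trial trajectories have the input $\X_{\Pa(\bS)}$. For $s\in\mathcal I$, let $R_s$ be the set of renewal times of $x^s$ in $[s,t-p]$. Let $E_T$ be the event $x^{s^*}(t)\ne\X_\bS(t)$.

\emph{Step 1: good times.} For $v\in\bS\times\Z$, let $M_v$ be the size of the tuple formed by $\X_{\pa(v)}$ and by the $Y_w$ with $w\in\pa(v)\cap(\bS\times\Z)$. It is $\mathcal F_v$-measurable. List the nodes of $\bS\times[\tau+1,\tau+p]$ in order as $v_1(\tau),\dots,v_r(\tau)$. Call $\tau$ \emph{good} if $N_v\ge M_v$ at all these nodes.

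Let $\tau$ be good. By the definition of $f_v$, the process $\X_\bS$ renews at $\tau+p$. Suppose also that $\tau\in R_s$. We claim that $x^s$ equals $Y$ at $v_1(\tau),\dots,v_r(\tau)$. Indeed, by induction on $k$, its values at the parents of $v_k(\tau)$ are $Y$-values inside $\bS$ and $\X$-values outside $\bS$. Their size is at most $M_{v_k(\tau)}\le N_{v_k(\tau)}$, which proves the claim. Thus $x^s$ and $\X_\bS$ both renew at $\tau+p\le t$, and they agree from then on. We have shown that
\begin{equation}\label{eq:merge}
x^s(t)=\X_\bS(t)\quad\text{whenever $R_s$ contains a good time.}
\end{equation}

\emph{Step 2: thresholds.} The input may react to the noise within a block of $r$ nodes, so we use a separate threshold for each node. Fix positive integers $\mathbf n=(n_1,\dots,n_{2r})$. Let $\pi(n)=\min_{V\in\bS}\Pp(N_{(V,0)}\ge n)>0$, and define the decreasing sequence
\[
\delta_0=\tfrac12,\qquad\delta_k=\tfrac14\pi(n_k)\,\delta_{k-1}\quad(1\le k\le2r).
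\]
Let $b_T(n)$ be the number of $v\in\bS\times[t-T,t]$ with $M_v>n$. Let $H_T(\mathbf n)$ be the event that $b_T(n_k)\le\delta_{k-1}T/2$ for all $1\le k\le2r$. In Steps 3 and 4 we prove
\begin{equation}\label{eq:bound}
\Pp\big(E_T\cap H_T(\mathbf n)\big)\le r(T+1)\exp(-\delta_{2r}^2T/2).
\end{equation}

\emph{Step 3: large adapted sets contain many good times.} Let $j\in\{0,r\}$. Let $J\subset\mathcal I$ be a random set such that $\{\tau\in J\}$ is determined by the states and noise up to time $\tau$. Put $J_0=J$ and
\[
J_k=\{\tau\in J_{k-1}:M_{v_k(\tau)}\le n_{j+k}\le N_{v_k(\tau)}\},\qquad1\le k\le r.
\]
All times in $J_r$ are good. Fix $k$, abbreviate $n=n_{j+k}$, and define for $\tau\in\mathcal I$
\[
D_\tau=\mathbf 1\{\tau\in J_{k-1},\,M_{v_k(\tau)}\le n\}\,\Big(\mathbf 1\{N_{v_k(\tau)}\ge n\}-\Pp(N_{v_k(\tau)}\ge n)\Big).
\]
The first factor is $\mathcal F_{v_k(\tau)}$-measurable. By freshness, the second is centred and independent of that $\sigma$-field. Moreover, $D_\tau$ is $\mathcal F_{v_k(\tau+1)}$-measurable. So the $D_\tau$ are martingale differences. There are at most $T$ of them, each bounded by $1$. By Azuma's inequality,
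\begin{equation}\label{eq:azuma}
\sum_{\tau\in\mathcal I}D_\tau\ge-\delta_{2r}T
\end{equation}
except with probability at most $\exp(-\delta_{2r}^2T/2)$. Since $\tau\mapsto v_k(\tau)$ is injective, (\ref{eq:azuma}) gives
\[
|J_k|\ge\pi(n_{j+k})\big(|J_{k-1}|-b_T(n_{j+k})\big)-\delta_{2r}T.
\]
On $H_T(\mathbf n)$, the inequality $|J_{k-1}|\ge\delta_{j+k-1}T$ therefore implies
\[
|J_k|\ge2\delta_{j+k}T-\delta_{2r}T\ge\delta_{j+k}T.
\]
Consequently, if $H_T(\mathbf n)$ occurs and (\ref{eq:azuma}) holds for $k=1,\dots,r$, then
\begin{equation}\label{eq:many}
|J|\ge\delta_jT\quad\Longrightarrow\quad J\text{ contains at least $\delta_{j+r}T$ good times.}
\end{equation}

\emph{Step 4: the selected trajectory merges.} Apply Step 3 to $J=[t-T,t-2p]$ with $j=0$, and to $J=R_s$ with $j=r$ for each fixed $s\in\mathcal I$. These are at most $T+1$ sets, and each has the required measurability. The probability that some instance of (\ref{eq:azuma}) fails is at most the right-hand side of (\ref{eq:bound}). Suppose that none fails and that $H_T(\mathbf n)$ occurs.

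The first set has at least $T/2$ elements, so it contains at least $\delta_rT$ good times. By Step 1, $\X_\bS$ renews at least $\delta_rT$ times in $\mathcal I$. If $s$ is the first of these times, then $x^s$ coincides with $\X_\bS$ wherever it is defined. Hence $|R_{s^*}|\ge|R_s|\ge\delta_rT$. Since (\ref{eq:many}) holds for all the sets $R_s$ simultaneously, $R_{s^*}$ contains a good time. By (\ref{eq:merge}), $E_T$ does not occur. This proves (\ref{eq:bound}).

\emph{Step 5: conclusion.} Each time contains parents of at most $|\bS|(p+1)$ nodes of $\bS\times\Z$. Therefore
\begin{equation}\label{eq:b}
b_T(n)\le|\bS|(p+1)\big(\beta_{t,T+p}(\X,n)+\beta_{t,T+p}(Y_\bS,n)\big).
\end{equation}
Both $\X$ and the i.i.d.\ sequence $Y_\bS$ are tempered, so $\lim_n\limsup_Tb_T(n)/T=0$ almost surely. The number $\delta_{k-1}$ depends only on $n_1,\dots,n_{k-1}$. For almost every outcome we can thus choose $n_1,\dots,n_{2r}$ successively so that $H_T(\mathbf n)$ occurs for all large $T$.

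By (\ref{eq:bound}) and the Borel--Cantelli lemma, almost surely $E_T\cap H_T(\mathbf n)$ occurs only finitely often, simultaneously for all the countably many $\mathbf n$. Hence $E_T$ occurs only finitely often. This holds for every $t$. The limit in Definition \ref{def:mech} is therefore $\X_\bS$, which is a tempered solution of (\ref{eq:rec}).

If $\X$ is exponentially tempered, (\ref{eq:b}) allows us to choose deterministic $n_1,\dots,n_{2r}$ successively with $\Pp(H_T(\mathbf n)^c)\le C'e^{-c'T}$ for all $t,T$. Adding this to (\ref{eq:bound}) gives the exponential bound. The values $T<4p$ are absorbed into the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the noise of Lemma \ref{lem:noise}. It remains fresh when components are discarded, so Proposition \ref{prop:key} gives (i) and (iii). In (ii), Definition \ref{def:mech} shows that each $\X'_V$ with $V\in\bS$ is tempered and obeys (\ref{eq:rec}). Proposition \ref{prop:key} then gives $\X'_\bS=F_\bS(\X_{\Pa(\bS)},\xi_\bS)=\X_\bS$.

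Now let $\X$ be a stable recursive Gaussian SVAR process. The states before $v$ are functions of the innovations before $v$. So $\X$ follows a model with Gaussian kernels, and these satisfy Assumption \ref{ass}. It remains to show that $\X$ is exponentially tempered.

The eigenvalues of the covariance matrix of $(\X(\tau))_{\tau\in[t-T,t]}$ are at most $\lambda=\max_{|z|=1}\|\Psi(z)\mathbf w^{1/2}\|^2$. Let $q$ be the squared Euclidean norm of this vector. Diagonalising the covariance gives $\Ep\exp(q/(4\lambda))\le2^{|\bV|(T+1)/2}$. For $n\ge1$, the event $\beta_{t,T}(\X,n)>\delta T$ implies $q>n^2\delta T$. Its probability is thus at most
\[
2^{|\bV|(T+1)/2}\exp\big(-n^2\delta T/(4\lambda)\big),
\]
which decays exponentially in $T$ once $n$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:latent}]
Equation (\ref{eq:proj}) is Theorem \ref{thm:main}(i) for $\bS_V$. Disjoint subsets of $\bO$ with no bidirected edge between them use disjoint families of noises, which gives the independence. The set $\mathbf A=\bigcup_{V\in\bO}\bS_V$ has no parents, so $\X_{\mathbf A}=F_{\mathbf A}(\xi_{\mathbf A})$.

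Let $\X'_\bO$ be another solution with fresh noise. For $V\in\bO$, put $Z^V=F_{\bS_V}(\X'_{\Pa'(V)},\xi_{\bS_V})$. This is a tempered solution of (\ref{eq:rec}) on $\bS_V$ with $V$-component $\X'_V$. Since mechanisms are non-anticipating, the noise remains fresh after adjoining all the $Z^V$.

If $L\in\bS_V$ is latent, then $\bS_L\subset\bS_V$ and $\Pa(\bS_L)\subset\bO$. By Proposition \ref{prop:key}, $Z^V_L$ is the $L$-component of $F_{\bS_L}(\X'_{\Pa(\bS_L)},\xi_{\bS_L})$, which does not depend on $V$. The $Z^V$ therefore combine into one tempered solution of (\ref{eq:rec}) on $\mathbf A$ with fresh noise. By Proposition \ref{prop:key} again, this solution equals $F_{\mathbf A}(\xi_{\mathbf A})=\X_{\mathbf A}$.
\end{proof}

\section{Proof of Theorem 2: the linear representation}\label{app:lin}
We treat the three parts in order.

\begin{proof}[Proof of (i)]
Under (b), $A_{\bS\bS}^{-1}$ is analytic on a neighbourhood of the closed unit disc. This gives (a), and it gives (c) with $\mathbb Y=A_{\bS\bS}(\B)^{-1}\eta_\bS$.

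Assume (a). The $(\bS,\bS)$-block of $A\Psi=I$ yields
\[
A_{\bS\bS}^{-1}=\Psi_{\bS\bS}+A_{\bS\bS}^{-1}A_{\bS\bR}\Psi_{\bR\bS}.
\]
The right-hand side is bounded on $|z|<1$. Hence so is its determinant $1/a_\bS$, which gives (b).

Assume (c), and put $\eta'=A_{\bS\bS}(\B)\mathbb Y$ and $A_{\bS\bS}(z)^{-1}=\sum_k\Theta_kz^k$. Iterating the equation writes $\mathbb Y(0)$ as $\sum_{k<n}\Theta_k\eta'(-k)$ plus a function of $(\mathbb Y(s))_{s\le-n}$. The two summands are independent, and the first is Gaussian. If (b) fails, some entry of $A_{\bS\bS}^{-1}$, say in row $V$, has a pole in $|z|\le1$. Its coefficients are not square-summable. The variance $\sigma_n^2$ of the $V$-component of the Gaussian summand therefore tends to infinity. For every $K$ we obtain $\Pp(|\mathbb Y_V(0)|\le K)\le K/\sigma_n\to0$, which is impossible.
\end{proof}

\begin{proof}[Proof of (ii)]
By stationarity we take $t=0$. Suppose that $a_\bS$ has no zero in $|z|<1$. Multiplying the equations for $\bS$ by the adjugate of $A_{\bS\bS}$ gives
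\[
a_\bS(\B)\X_\bS=\zeta,\qquad\zeta=\mathrm{adj}(A_{\bS\bS})(\B)\big(\eta_\bS-A_{\bS\bR}(\B)\X_\bR\big).
\]
The process $\zeta$ involves only $\eta_\bS$ and $\X_{\Pa(\bS)}$. For $0<\varrho<1$, the filter $a_\bS(\varrho\B)^{-1}$ is one-sided and summable. Applying it to $\zeta$ amounts to filtering $\X_\bS$ by $a_\bS(z)/a_\bS(\varrho z)$. This quotient is a finite product of factors $(1-bz)/(1-\varrho bz)$ with $|b|\le1$. On $|z|=1$, each factor is bounded by $2$ and tends to $1$ almost everywhere as $\varrho\uparrow1$. Since $\X$ has a spectral density, dominated convergence gives $(a_\bS(\varrho\B)^{-1}\zeta)(0)\to\X_\bS(0)$ in $L^2$.

Conversely, let $a_\bS(z_0)=0$ with $|z_0|<1$, so that $z_0\ne0$. Choose $y\in\mathbb C^\bV$ with $y_\bR=0$, $A_{\bS\bS}(z_0)y_\bS=0$ and $\mathrm{Re}\,y\ne0$. For $s\le0$ put $d(s)=\mathrm{Re}(z_0^{-s}A(z_0)y)$. This sequence decays geometrically as $s\to-\infty$, and $d_\bS=0$. The Gaussian variable
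\[
Z=\sum_{s\le0}d(s)^\top\mathbf w^{-1}\eta(s)
\]
satisfies, for $s\le0$,
\[
\Ep[\eta(s)Z]=d(s),\qquad\Ep[\X(s)Z]=\sum_{k\ge0}\Psi_kd(s-k)=\mathrm{Re}(z_0^{-s}y).
\]
Thus $Z$ is uncorrelated with $(\X_\bR(s),\eta_\bS(s))_{s\le0}$, and by joint Gaussianity it is independent of this family. But $\Ep[\X_\bS(0)Z]=\mathrm{Re}\,y_\bS\ne0$. So $\X_\bS(0)$ is not a function of the family.
\end{proof}

\begin{proof}[Proof of (iii)]
The first claim is (i) for the singletons in $\bO$. Assume that its condition holds, and let $D=\mathrm{diag}(a_V)_{V\in\bO}$. Then $D^{-1}A_{\bO\bO}=I-\HH^\top$. Applying $D(\B)^{-1}$ to the equations for $\bO$ gives the first equality in (\ref{eq:lin}).

Since $A_{\bL\bO}=0$, we have $\det A=a_\bO a_\bL$. Hence $(I-\HH^\top)^{-1}=A_{\bO\bO}^{-1}D$ is analytic on a neighbourhood of the closed unit disc. Its coefficients form $(\Lambda^\infty)^\top$, and the second equality in (\ref{eq:lin}) follows. The process $\X_\bL=A_{\bL\bL}(\B)^{-1}\eta_\bL$ is independent of $\X^\I_\bO$. Filtering a stationary process by a summable filter $\Xi^\top$ changes its auto-covariance sequence from $\C$ to $\Xi^\top\ast\C\,\hat\ast\,\Xi$, as one sees by expanding both sums. This proves (\ref{eq:cov}).

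If $\sum_k\Lambda^k$ converges in $\ell^1$, then $\HH(z)^k\to0$ and hence $\rho(\HH(z))<1$ on $|z|=1$. Conversely, assume this inequality. By continuity and compactness, there are $R>1$ and $0<\vartheta<1$ such that $\HH$ is analytic on $|z|\le R$ and $\rho(\HH(z))<\vartheta$ on $|z|=R$. The formula
\[
\HH(z)^k=\frac1{2\pi i}\oint_{|\lambda|=\vartheta}\lambda^k(\lambda I-\HH(z))^{-1}\,d\lambda
\]
gives $\|\HH(z)^k\|\le C\vartheta^k$ on $|z|=R$. Cauchy's estimate yields $\|\Lambda^k(s)\|\le C\vartheta^kR^{-s}$. The series therefore converges in $\ell^1$, and its sum inverts $\iota-\Lambda$.

Finally, in a recursive model $\HH(0)$ is nilpotent, so $\HH(z)^{|\bO|}$ vanishes at $z=0$. Hence $\Lambda^k(s)=0$ for $k\ge|\bO|(s+1)$. At each lag the series is a finite sum, equal to the corresponding coefficient of $(I-\HH)^{-1}$.
\end{proof}

\end{document}
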